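# ALMOST SURE RATES IN NONPARAMETRIC VARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional variance of $Y$ given $X\in\mathbb R^d$ is estimated at a point from a growing i.i.d. sample. The regression and variance functions have Hölder smoothness $\beta$ and $\gamma$. We show that no estimator, recursive or not, converges a.s. faster than

$$\max\Big\{\Big(\frac{\log\log n}{n}\Big)^{\frac{\gamma}{2\gamma+d}},\ \Big(\frac{\sqrt{\log\log n}}{n}\Big)^{\frac{4\beta\gamma}{4\beta\gamma+2\beta d+\gamma d}}\Big\}$$

for all such functions, even with normal errors and uniform design. For bounded conditional fourth moments and a design density bounded above and away from zero, this rate is attained if $\beta\le1$, or $d\le4$, or the density is known. Under these conditions one estimator attains it for all $(\beta,\gamma)$ in any given countable set. Over the whole continuum of pairs the loss can be kept to a factor $n^{o(1)}$, but no factor $n^{o(1)}$ prescribed in advance is sufficient.

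AMS Classification: 62 G 08, 62 G 20

Key words: variance function, almost sure convergence, iterated logarithm, lower bounds, adaptation.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent vectors in $\mathbb R^d\times\mathbb R$ with common law $P$, and write

$$Y_i=f(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad E(\varepsilon_i^2|X_i)=1,\quad E(\varepsilon_i^4|X_i)=\mu_4(X_i). \tag{1.1}$$

We estimate $\sigma^2$ at a fixed point, taken to be the origin. An *estimator* is a sequence $\hat\sigma_n^2$ of measurable functions of the first $n$ observations. Stadtmüller and Tsybakov (1995) proposed a recursive estimator and gave conditions for its a.s. convergence, without an a.s. rate. The user of such a procedure sees one trajectory, generated by one law. We ask how fast this trajectory can converge.

Let $I=[-1/2,1/2]^d$, let $|\cdot|$ be the maximum norm on $\mathbb R^d$, and let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. With multi-indices $\nu$ of order $|\nu|$, put

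$$\|\Phi\|_\alpha=\max_{|\nu|\le\lfloor\alpha\rfloor}\sup_I|\Phi^{(\nu)}|+\max_{|\nu|=\lfloor\alpha\rfloor}\ \sup_{z\ne z'\in I}\frac{|\Phi^{(\nu)}(z)-\Phi^{(\nu)}(z')|}{|z-z'|^{\alpha-\lfloor\alpha\rfloor}}.$$

For $\theta=(\beta,\gamma)\in(0,\infty)^2$ and $L\ge3$, the class $\mathcal P(\theta,L)$ consists of the laws (1.1) for which $X_1$ has a density $g$ and

$$\|f\|_\beta\le L,\qquad\|\sigma^2\|_\gamma\le L,\qquad L^{-1}\le g\le L\ \text{ and }\ \mu_4\le L\ \text{ on }I. \tag{1.2}$$

Put $\mathcal P(\theta)=\bigcup_L\mathcal P(\theta,L)$. The lower bounds use only the subclass $\mathcal G(\theta)\subset\mathcal P(\theta,3)$ in which $X_1$ is uniform on $I$, $\varepsilon_1$ is standard normal and independent of $X_1$, $\|f\|_\beta\le1$ and $\|\sigma^2-2\|_\gamma\le1$.

Throughout, $u=d/(2\beta)$, $v=d/\gamma$ and $\lambda_n=\log\log\max(n,16)$. The rate in the abstract is

$$\psi_n(\theta)=\max\Big\{\Big(\frac{\lambda_n}{n}\Big)^{\frac1{2+v}},\ \Big(\frac{\lambda_n}{n^2}\Big)^{\frac1{2+u+v}}\Big\}. \tag{1.3}$$

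We call $\theta$ *rough* if $u>2+v$, that is, if $\beta<d\gamma/(4\gamma+2d)$. For rough $\theta$ the second term in (1.3) is eventually the larger one. Otherwise the first term is the maximum for all $n\ge2$.

**Theorem 1.** For every $d\ge1$ and $\theta\in(0,\infty)^2$ there is $c_0=c_0(d,\theta)>0$ with the following property. For every estimator there is a law $P\in\mathcal G(\theta)$ such that

$$\limsup_{n\to\infty}\frac{|\hat\sigma_n^2-\sigma^2(0)|}{\psi_n(\theta)}\ge c_0\qquad(P\text{-a.s.}). \tag{1.4}$$

All proofs are in Section 2.

**Remarks:** Earlier optimality results for this problem concern the mean squared error. Stadtmüller and Tsybakov state the bound $\max\{n^{-2\gamma/(2\gamma+d)},n^{-4\beta/(2\beta+d)}\}$, which for $d=1$ is that of Hall and Carroll (1989). (We do not use it. Formula (2.2) of their 1992 version treats $f(X_n)$ as the value of $f$ at the target point.) Wang, Brown, Cai and Levine (2008) showed that the Hall–Carroll rate is not minimax for equidistant design. For random design and $d=1$, Shen, Gao, Witten and Han (2020) found the minimax rate, which is $\psi_n^2$ with $\lambda_n$ replaced by $1$. Aronow and Lopatto (2026) treat constant variance in all dimensions. In these lower bounds the unfavourable law changes with $n$. In (1.4) one law serves for all $n$, the conclusion has probability one, and the error is larger by an unbounded factor.

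Laws of the iterated logarithm for particular kernel estimators go back to Hall (1981) and Härdle (1984). Iterated logarithm lower bounds for arbitrary procedures are known in parametric problems; see Farrell (1964), Kirichenko and Grünwald (2020), and Duchi and Haque (2024). Our argument with disjoint exit events is of Farrell's type. Lower bounds on the expected error under a single regression law were given by Antos, Györfi and Kohler (2000).

For a rough mean, passing from the mean square to the a.s. rate replaces $n$ by $n/\sqrt{\log\log n}$, whereas otherwise it replaces $n$ by $n/\log\log n$. The reason is that the information then lies in close pairs of design points, whose number is quadratic in $n$. The same square root occurs in adaptive testing (Spokoiny (1996)).

To show that (1.4) is sharp we consider two cases.

* **Case A:** $g$ is unknown, and $\theta$ ranges over $\Theta^*=(0,1]\times(0,\infty)$.
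* **Case B:** $g$ is fixed and known, and $\theta$ ranges over $\Theta^*=(0,\infty)^2$.

Take a block of $N$ observations, an integer $r\ge0$, a pair $\theta\in\Theta^*$ and a number $\delta\ge\psi_N(\theta)$. Set

$$h=\min\{\delta^{1/(2\beta)},N^{-1/d}\},\qquad b=h\lceil\delta^{1/\gamma}/h\rceil,\qquad m=N^2h^db^d, \tag{1.5}$$

and divide $B=[-b/2,b/2)^d$ into cubic cells $\Delta$ of side $h$.

In Case A let $q(z)=(z^\nu)_{|\nu|\le r}$. For a cell containing exactly two observations $(X',Y')$ and $(X'',Y'')$ put

$$q_\Delta=\frac{q(X'/b)+q(X''/b)}2,\qquad U_\Delta=q(0)^TG^{-1}q_\Delta\,\frac{(Y'-Y'')^2}2, \tag{1.6}$$

where $G=\sum q_\Delta q_\Delta^T$, summed over these cells. Put $U_\Delta=0$ for the other cells, and for all cells if $G$ is singular.

In Case B let $w$ be the polynomial of degree at most $r$ such that $\int_Bwp=p(0)$ for all polynomials $p$ of degree at most $r$. Let $\Pi_\Delta$ be the kernel of the orthogonal projection of $L_2(\Delta)$ onto the polynomials of degree at most $2r$. Put

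$$U_\Delta=\frac1N\sum_{X_i\in\Delta}\frac{w(X_i)Y_i^2}{g(X_i)}-\frac1{N^2}\sum_{\substack{i\ne j\\X_i,X_j\in\Delta}}\frac{w(X_i)Y_iY_j\,\Pi_\Delta(X_i,X_j)}{g(X_i)g(X_j)}. \tag{1.7}$$

In both cases, with $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$, define

$$T_N(\theta,\delta)=\sum_\Delta[U_\Delta]_{1/(m\delta)}, \tag{1.8}$$

and set $T_N(\theta,\delta)=0$ if $b>1$. Statistic (1.6) combines the pairing within cells of Robins, Li, Tchetgen and van der Vaart (2008) with a local polynomial fit as in Shen et al. (2020). Statistic (1.7) is a local version of the projection estimators of Laurent (1996) and Robins et al. (2008).

Call a set of pairs a *chain* if $(\beta-\beta')(\gamma-\gamma')\ge0$ for any two of its points. Call it an *antichain* if this product is negative for any two distinct points.

**Theorem 2.** Assume Case A or Case B.

(i) For every $\theta\in\Theta^*$ there is an estimator such that, for all $L$ and all $P\in\mathcal P(\theta,L)$,

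$$\limsup_{n\to\infty}\frac{|\hat\sigma_n^2-\sigma^2(0)|}{\psi_n(\theta)}\le C(d,\theta,L)\qquad\text{(a.s.)}.$$

(ii) For every countable $\Theta\subset\Theta^*$ there is one estimator such that

$$\hat\sigma_n^2-\sigma^2(0)=\mathcal O(\psi_n(\theta))\qquad\text{(a.s.)} \tag{1.9}$$

for all $\theta\in\Theta$ and all $P\in\mathcal P(\theta)$. The implied constant may be random.

(iii) Let $L$ be given, and let $\Theta\subset\Theta^*$ be a compact set which either is a chain or contains no rough point. Then one estimator satisfies (1.9) for all $\theta\in\Theta$ and all $P\in\mathcal P(\theta,L)$.

**Remark:** For $d\le4$ the restriction $\beta\le1$ in Case A can be dropped. Indeed, no point with $\beta\ge1$ is then rough, so replacing $\beta$ by $\min(\beta,1)$ leaves the rate unchanged. For $d\ge5$, $\beta>1$ and unknown $g$ we do not claim that (1.4) is sharp. Aronow and Lopatto (2026) show that an unknown design density changes the exponent for constant variance when $1<\beta<d/4$. The estimator in (i) reads each observation once, but its storage grows with $n$.

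Part (ii) applies to the set of all rational pairs, so one might expect (1.9) to extend to all pairs, perhaps with a logarithmic loss. This is not so.

**Theorem 3.** Let $\Theta$ be an uncountable compact antichain of rough points, and let $\ell_n\ge1$ satisfy $\liminf\log\ell_n/\log n=0$. For every estimator there are $\theta\in\Theta$ and $P\in\mathcal G(\theta)$ such that

$$\limsup_{n\to\infty}\frac{|\hat\sigma_n^2-\sigma^2(0)|}{\ell_n\psi_n(\theta)}=\infty\qquad(P\text{-a.s.}).$$

**Corollary.** Assume Case A, or Case B with uniform design on $I$. Let $\Theta\subset\Theta^*$ contain an uncountable compact antichain of rough points; for example, $\Theta=\Theta^*$. For a sequence $\ell_n\ge1$, an estimator with

$$\hat\sigma_n^2-\sigma^2(0)=\mathcal O(\ell_n\psi_n(\theta))\quad\text{(a.s.)}\qquad\text{for all }\theta\in\Theta,\ P\in\mathcal P(\theta)$$

exists if and only if $\liminf\log\ell_n/\log n>0$. One estimator serves for all such sequences.

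**Remark:** As an example take $d=1$ and the curve $1/(2\beta)+1/\gamma=8$, $1/2\le\gamma\le1$. All its points have the same optimal rate $n^{-1/5}(\log\log n)^{1/10}$, and one estimator attains this rate at all its rational points. On the whole curve one can attain $n^{-1/5+o(1)}$, with the $o(1)$ depending on the law and the trajectory. One cannot attain $n^{-1/5}\exp(\log n/\log\log n)$.

For comparison, Cai and Wang (2008) showed that with equidistant design and $d=1$, adaptation to $(\beta,\gamma)$ costs at most a logarithmic factor in mean square. Kotekal and Kundu (2023) found a polynomial cost of adaptation in testing for heteroscedasticity.

## 2. Proofs.

Write $V=\sigma^2$. Let $P_{f,V}$ be the model with uniform design on $I$ and standard normal errors, and let $P^n_{f,V}$ be the law of its first $n$ observations. The letter $C$ denotes positive constants which may change from line to line.

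We begin with two tools for the lower bounds. The first hides part of the variance in a random mean. This idea and the moment matching come from Wang et al. (2008) and Shen et al. (2020). Weights whose squares sum to one are also used by Aronow and Lopatto (2026).

Fix $C^\infty$ functions $\chi$ and $\omega$ on $\mathbb R^d$ with values in $[0,1]$ such that

$$\chi(z)=1\ \ (|z|\le\tfrac14),\qquad\chi(z)=0\ \ (|z|\ge\tfrac12),\qquad\omega(z)=0\ \ (|z|\ge1),\qquad\sum_{j\in\mathbb Z^d}\omega^2(z-j)=1.$$

For $\delta>0$ and $0<h\le b\le1$ define a bump and a field by

$$W(z)=\delta\chi^2(z/b),\qquad F(z)=\sqrt\delta\,\chi(z/b)\sum_{j\in J}\xi_j\,\omega(z/h-j), \tag{2.1}$$

where $J=\{j\in\mathbb Z^d:2\le|j|\le2b/h\}$. Both vanish for $|z|\ge b/2$. Moreover, $W=\delta$ for $|z|\le b/4$, and $F=0$ for $|z|\le h$. For bounded coefficients $\xi_j$,

$$|W^{(\nu)}|\le C\delta b^{-|\nu|},\quad|F^{(\nu)}|\le C\sqrt\delta\,h^{-|\nu|},\qquad\|W\|_\gamma\le C\delta b^{-\gamma},\quad\|F\|_\beta\le C\sqrt\delta\,h^{-\beta}. \tag{2.2}$$

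The last two bounds follow from the first two by interpolation. Their constants are uniform for bounded $\beta,\gamma$.

**Lemma 1.** Let $\delta,b,h$ depend on $n$, with $b\le1$ and $\delta\le n^{-\epsilon}$ for some $\epsilon>0$. There is a finitely supported law, depending only on $\epsilon$, with the following properties. Take i.i.d. $\xi_j$ from this law and put $\bar P=E_\xi P^n_{f+F,V}$ and $Q=P^n_{f,V+W}$. Then, uniformly in $f$, in $V\ge1$ and in events $A$:

(a) if $h\le b$, $nh^d\to0$ and $n^2h^db^d\delta^2\to0$, then $|\bar P(A)-Q(A)|\to0$;

(b) if $h\le b$, $nh^d\to0$ and $s=5^dn^2h^db^d\delta^2\to\infty$, then $\bar P(A)\le e^sQ(A)+o(1)$;

(c) if $s=5^dnb^d\delta^2\to\infty$, then $P^n_{f,V}(A)\le e^sQ(A)+o(1)$.

**Proof.** Let $Q_0,Q_1$ be normal laws with the same mean and with covariances $\Sigma_0\succeq\mathrm{Id}$ and $\Sigma_1\succeq\Sigma_0/2$. Suppose that the squared Frobenius norm of $\Sigma_1-\Sigma_0$ is at most $s$. The eigenvalues $1+a_i$ of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ satisfy $a_i\ge-1/2$ and $\sum a_i^2\le s$. Under $Q_1$, $\log(dQ_1/dQ_0)$ is distributed as

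$$\tfrac12\sum_i\big(a_i\zeta_i^2-\log(1+a_i)\big),$$

with independent standard normal $\zeta_i$. Its mean and its variance are at most $s/2$. The inequalities of Pinsker and Chebyshev give

$$|Q_1(A)-Q_0(A)|\le\sqrt s,\qquad Q_1(A)\le e^sQ_0(A)+2/s. \tag{2.3}$$

We apply (2.3) conditionally on the design, with $\Sigma_0=\mathrm{diag}(V(X_i)+W(X_i))$. In each application $\Sigma_1\succeq\mathrm{diag}(V(X_i))\succeq\Sigma_0/2$, because $W\le1\le V$.

For (c), the squared Frobenius norm is at most $\delta^2$ times the number of design points with $|X_i|\le b/2$. This number is at most $5^dnb^d$ with probability tending to one, and (c) follows.

For (a) and (b), first let the $\xi_j$ be standard normal. Given the design, the responses are then normal, and $\Sigma_1$ is $\mathrm{diag}(V(X_i))$ plus the covariance matrix of $(F(X_i))$. We have $E_\xi F^2(z)=W(z)$ for $|z|\ge2h$. So the diagonals of $\Sigma_0$ and $\Sigma_1$ agree outside an event of probability $\mathcal O(nh^d)$. When they agree, the squared Frobenius norm is at most $\delta^2Z$, where

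$$Z=\#\{(i,l):\ i\ne l,\ |X_i|\le b/2,\ |X_l|\le b/2,\ |X_i-X_l|\le2h\}.$$

Since disjoint pairs are independent,

$$EZ\le4^dn^2h^db^d,\qquad\mathrm{Var}\,Z\le C(n^2h^db^d+n^3h^{2d}b^d)\le Cn^2h^db^d.$$

In (a) we therefore have $E\sqrt{\delta^2Z}\to0$. In (b) we have $\delta^2Z\le s$ with probability tending to one. Thus (2.3) proves (a) and (b) for normal coefficients.

Now fix an integer $M>1/\epsilon$. The Gauss–Hermite law with $M$ atoms has the same moments as $N(0,1)$ up to order $2M-1$. Replace the normal coefficients by variables with this law, one at a time.

When $\xi_j$ is replaced, condition on the design and on the other coefficients. After centring and rescaling, the response vector is a standard normal vector plus $\xi_j$ times a fixed vector of Euclidean length $t$. Here $t^2\le\delta N_j$, with $N_j=\#\{i:|X_i-jh|\le h\}$. The component along that vector has density $E\varphi(y-t\xi_j)$, where $\varphi$ is the standard normal density. By Taylor's formula in $L_1$,

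$$\Big\|\varphi(\cdot-a)-\sum_{i<2M}\frac{(-a)^i}{i!}\varphi^{(i)}\Big\|_{L_1}\le\frac{a^{2M}}{(2M)!}\,\|\varphi^{(2M)}\|_{L_1}.$$

The replacement therefore costs at most $C\delta^MEN_j^M\le C\delta^Mnh^d$ in total variation. As $|J|\le(5b/h)^d$, all replacements together cost at most $Cn\delta^M\to0$. ∎

The second tool produces a single law from a sequence of laws.

**Lemma 2.** Suppose that, starting from $(f_0,V_0)=(0,2)$, we can successively choose pairs $(f_j,V_j)$ with $V_j\ge1$, finite sets $S_j$ of integers not smaller than $j$, and numbers $e_{j,n}>0$ such that

$$P_{f_j,V_j}\big(|\hat\sigma_n^2-V_j(0)|\le2e_{j,n}\ \text{ for all }n\in S_j\big)\le2^{-j}. \tag{2.4}$$

Suppose also that at each stage $f_j-f_{j-1}$ and $V_j-V_{j-1}$ can be made arbitrarily small in the supremum norm. Then the choices can be made so that $(f_j,V_j)$ converges uniformly to a pair $(f,V)$ and, $P_{f,V}$-a.s., for every large $j$ there is $n\in S_j$ with $|\hat\sigma_n^2-V(0)|>e_{j,n}$.

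**Proof.** For fixed $n$, the map $(f,V)\mapsto P^n_{f,V}$ on $\{V\ge1\}$ is continuous from the supremum norm to total variation. Hence there is $\epsilon_j\in(0,\min_ne_{j,n})$ such that changing $f_j$ and $V_j$ by at most $\epsilon_j$ changes the probability of the fixed event in (2.4) by at most $2^{-j}$. Make the increments at stage $i$ smaller than $2^{-i}\min_{j<i}\epsilon_j$. The limit then satisfies

$$P_{f,V}\big(|\hat\sigma_n^2-V(0)|\le e_{j,n}\ \text{ for all }n\in S_j\big)\le2^{1-j},$$

and the Borel–Cantelli lemma applies. ∎

**Proof of Theorem 1.** For large $n$ and a constant $c\in(0,1)$, define $W_n$ and $F_n$ by (2.1) with

$$\delta=\delta_n=c\,\psi_n,\qquad b^d=\psi_n^v,\qquad h^d=\psi_n^u.$$

If $\theta$ is not rough, take $F_n=0$ instead; in this case $nb^d\delta^2=c^2\lambda_n$. If $\theta$ is rough, then $h\le b$, $nh^d\to0$ and $n^2h^db^d\delta^2=c^2\lambda_n$.

The exponent $\epsilon$ in Lemma 1 can be chosen independently of $c$. By (2.2) we can thus fix $c=c(d,\theta)$ so that

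$$\|W_n\|_\gamma\le\tfrac14,\qquad\|F_n\|_\beta\le\tfrac14,\qquad5^dc^2\le\tfrac12 \tag{2.5}$$

for all values of the coefficients. Apply Lemma 1(b) or (c), with $V-W_n$ in place of $V$. For $V\ge3/2$ and all events $A$ determined by the first $n$ observations, we get

$$E_\xi P_{f+F_n,V-W_n}(A)\le\sqrt{\log n}\;P_{f,V}(A)+o(1). \tag{2.6}$$

**One stage.** Let $(f,V)$ with $V\ge3/2$ be given, and let $\eta>0$. Fix an integer $D$ so that $n_k=D^k$ satisfies $\delta_{n_{k+1}}\le\delta_{n_k}/4$ for all large $k$. For a large integer $K$ and $K\le k<2K$, let $A_k$ be the event that $k$ is the first index $l\ge K$ with

$$|\hat\sigma^2_{n_l}-V(0)|>\delta_{n_l}/2.$$

These $K$ events are disjoint, so $P_{f,V}(A_k)\le1/K$ for some $k$. The event $A_k$ is determined by the first $n_k$ observations. For this event the right side of (2.6) is at most $\sqrt{2K\log D}/K+o(1)$, which is below $\eta$ for large $K$. Hence the coefficients can be fixed so that

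$$P_{f',V'}(A_k)\le\eta,\qquad(f',V')=(f+F_{n_k},\,V-W_{n_k}).$$

Note that $V'(0)=V(0)-\delta_{n_k}$. Suppose that $|\hat\sigma^2_{n_l}-V'(0)|\le\delta_{n_l}/4$ for $K\le l\le k$. Then $|\hat\sigma^2_{n_l}-V(0)|$ is at most $\delta_{n_l}/2$ for $l<k$, and at least $3\delta_{n_k}/4$ for $l=k$. So $A_k$ occurs. Consequently

$$P_{f',V'}\big(|\hat\sigma^2_{n_l}-V'(0)|\le\delta_{n_l}/4\ \text{ for }K\le l\le k\big)\le\eta. \tag{2.7}$$

**Iteration.** At stage $j$ use (2.7) with $\eta=2^{-j}$. This gives (2.4) with $e_{j,n}=\delta_n/8$. Let $\rho_j=b/2$ be the support radius of the increments at this stage, and put $\rho_0=1$.

Write $(\Phi_j,\alpha)$ for either $(f_j-f_{j-1},\beta)$ or $(V_j-V_{j-1},\gamma)$. As $K\to\infty$, the radius $\rho_j$ tends to zero. By (2.2) and $\lfloor\alpha\rfloor<\alpha$, so do all derivatives of $\Phi_j$ of order at most $\lfloor\alpha\rfloor$, uniformly. Also, $\Phi_{j-1}$ is constant near the origin (put $\Phi_0=0$). Besides the smallness required in Lemma 2, we may therefore demand that

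$$\rho_j\le\tfrac12\rho_{j-1},\qquad\Phi_{j-1}\text{ is constant on }\{|z|\le\rho_j\},\qquad\max_{|\nu|\le\lfloor\alpha\rfloor}\sup|\Phi_j^{(\nu)}|\le2^{-j-3}\rho_{j-1}. \tag{2.8}$$

In particular $V_j\ge3/2$ at every stage. Lemma 2 now gives (1.4) with $c_0=c/8$.

It remains to check that $\|\sum_j\Phi_j\|_\alpha\le1$, including for integer $\alpha$. By (2.8) the series converges with its derivatives up to order $\lfloor\alpha\rfloor$, and the first part of the norm is at most $1/8$. Let $|\nu|=\lfloor\alpha\rfloor$ and $\alpha'=\alpha-\lfloor\alpha\rfloor$. Take distinct $z,z'\in I$ with $|z'|\le|z|$, and choose $j\ge0$ with $\rho_{j+1}<|z|\le\rho_j$. We bound $d_i=|\Phi_i^{(\nu)}(z)-\Phi_i^{(\nu)}(z')|$.

* For $i<j$, $d_i=0$, since $\Phi_i$ is constant on a cube containing both points.
* For $i=j$ and $i=j+1$, $d_i\le|z-z'|^{\alpha'}/4$ by (2.5).
* For $i\ge j+2$, $d_i=0$ unless $|z'|\le\rho_i$. In that case $|z-z'|\ge\rho_{i-1}/2$, so (2.8) gives $d_i\le2^{-i-2}|z-z'|^{\alpha'}$.

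The norm is thus at most $1/8+1/2+1/4<1$, and $P_{f,V}\in\mathcal G(\theta)$. ∎

**Proof of Theorem 2.** All three parts rest on the following bound.

**Lemma 3.** Let $\theta,\theta'\in\Theta^*$ have all coordinates at most $r+1$. Let $N\ge16$ and $\delta\ge\psi_N(\theta)$, and suppose that $b\le1$ in (1.5). There is $C=C(d,r,L)$ such that, for $P\in\mathcal P(\theta',L)$,

$$P\big(|T_N(\theta,\delta)-V(0)|>C(h^{2\beta'}+b^{\gamma'}+\delta)\big)\le C(\delta^2+\delta^v)+2(\log N)^{-3}. \tag{2.9}$$

If $\beta'\ge\beta$ and $\gamma'\ge\gamma$, the error bound in (2.9) is at most $C_1\delta$, with $C_1=C_1(d,r,L)$.

**Proof.** We have $\delta^v\ge1/N\ge h^d$. So (1.3) and (1.5) give

$$\delta^{1/\gamma}\le b\le2\delta^{1/\gamma},\qquad Nh^d\le1,\qquad m\delta^2\ge\min\{N^2\delta^{2+u+v},N\delta^{2+v}\}\ge\lambda_N. \tag{2.10}$$

Together with $h^{2\beta}\le\delta$, this proves the last assertion.

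The statistic is a symmetric function of the observations in $B$. The total variation distance between the laws $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ (Barbour and Hall (1984)). At a cost of $Lb^d\le C\delta^v$ in probability, we may thus assume that the number of observations in $B$ is Poisson. Different cells are then independent. Their counts $N_\Delta$ are Poisson, with means between $Nh^d/L$ and $LNh^d$.

We shall verify that the $U_\Delta$ are independent and satisfy

$$\Big|\sum_\Delta EU_\Delta-V(0)\Big|\le C(h^{2\beta'}+b^{\gamma'}),\qquad\sum_\Delta EU_\Delta^2\le C/m. \tag{2.11}$$

In Case A this is meant conditionally on the design, outside a set of designs of probability at most $C/m\le C\delta^2$.

Granting (2.11), the inequality $|y-[y]_\tau|\le y^2/\tau$ shows that the truncation in (1.8) changes the mean by at most $C\delta$. Bernstein's inequality gives

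$$P(|T_N-ET_N|>t\delta)\le2\exp\Big(-\frac{t^2m\delta^2}{2C+4t/3}\Big).$$

By (2.10) this is at most $2e^{-3\lambda_N}$ for a large constant $t$, and (2.9) follows.

**Case A.** The probability of $N_\Delta=2$ lies between two positive multiples of $(Nh^d)^2$. Given this event, $X'$ and $X''$ are i.i.d. with density at least $L^{-2}h^{-d}$ on $\Delta$. For every vector $a$, therefore,

$$E\big((a^Tq_\Delta)^2\,\big|\,N_\Delta=2\big)\ge\frac1{2L^2h^d}\int_\Delta(a^Tq(z/b))^2\,dz.$$

Summing over the cells gives $EG\succeq2c_1m\,\mathrm{Id}$, with $c_1=c_1(d,r,L)>0$. Each entry of $G$ has absolute mean and variance at most $Cm$, and the entry indexed by $(0,0)$ is the number of cells used. By Chebyshev's inequality, outside an event of probability $C/m$ we have $G\succeq c_1m\,\mathrm{Id}$ and at most $Cm$ cells are used. The weights $a_\Delta=q(0)^TG^{-1}q_\Delta$ then satisfy

$$|a_\Delta|\le C/m,\qquad\sum|a_\Delta|\le C,\qquad\sum a_\Delta q_\Delta=q(0). \tag{2.12}$$

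Given the design, the variables $(Y'-Y'')^2/2$ are independent and have bounded second moments. Their means are

$$\tfrac12\big(V(X')+V(X'')\big)+\tfrac12\big(f(X')-f(X'')\big)^2.$$

The second term is at most $Ch^{2\beta'}$. In the first term replace $V$ by its Taylor polynomial at $0$, with error at most $Cb^{\gamma'}$. By (2.12) the weighted sum of the polynomial terms is exactly $V(0)$. This proves (2.11).

**Case B.** By scaling, $|w|\le Cb^{-d}$ on $B$ and $|\Pi_\Delta|\le Ch^{-d}$. The formulas for the first two factorial moments of a Poisson process give

$$EU_\Delta=\int_\Delta w(V+f^2)-\int_\Delta wf\,\Pi_\Delta f=\int_\Delta wV+\int_\Delta\big(wf-\Pi_\Delta(wf)\big)\big(f-\Pi_\Delta f\big).$$

If $p$ is the Taylor polynomial of $f$ at the centre of $\Delta$, both $p$ and $wp$ have degree at most $2r$. By the Cauchy–Schwarz inequality the last integral is at most $Cb^{-d}h^{d+2\beta'}$ in absolute value. Also $|\int_BwV-V(0)|\le Cb^{\gamma'}$. This proves the first part of (2.11).

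Next, $EN_\Delta^2\le CNh^d$ and $E(N_\Delta(N_\Delta-1))^2\le C(Nh^d)^2$. Hence

$$\sum_\Delta EU_\Delta^2\le C\Big(\frac bh\Big)^d\Big(\frac{Nh^d}{(Nb^d)^2}+\frac{(Nh^d)^2}{m^2}\Big)=C\Big(\frac1{Nb^d}+\frac1m\Big)\le\frac{2C}m.\qquad∎$$

From now on $N=2^k$, and block $k$ consists of the observations with $N<i\le2N$. The value obtained after block $k$ is reported for $2N\le n<4N$. For these $n$ we have $\psi_N\le C\psi_n$.

**For part (i)**

Take $r=\lfloor\max(\beta,\gamma)\rfloor$, and compute $t_k(\theta)=T_N(\theta,\psi_N(\theta))$ from block $k$. The right side of (2.9) is summable over $k$. So a.s. $|t_k(\theta)-V(0)|\le C_1\psi_N(\theta)$ for all large $k$.

**For part (ii)**

Let $P\in\mathcal P(\theta')$ with $\theta'\in\Theta$. Then $P$ also belongs to the class with exponents $\min(\beta',1)$ and $\min(\gamma',1)$, to which Lemma 3 applies for every $r$. Since $\Theta$ is countable, a.s.

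$$t_k(\theta)\to V(0)\quad\text{for every }\theta\in\Theta,\qquad\sup_k\frac{|t_k(\theta')-V(0)|}{\psi_{2^k}(\theta')}<\infty. \tag{2.13}$$

We combine the intersection of intervals (Lepski (1990), Goldenshluger and Nemirovski (1997)) with an enumeration of hypotheses in the spirit of Cover (1973). Enumerate $\Theta\times\mathbb N$ as $(\theta_j,\kappa_j)$, $j\ge1$. Let $I_{j,k}$ be the closed interval with centre $t_k(\theta_j)$ and radius $\kappa_j\psi_{2^k}(\theta_j)$. Call $j$ *alive* at step $k$ if $\bigcap_{l\le k}I_{j,l}\ne\emptyset$.

List the alive indices $j\le k$ in increasing order. Take the longest initial part of this list whose intervals $I_{j,k}$ have a common point, and report the midpoint of their intersection. Report $0$ if the list is empty.

Fix a trajectory satisfying (2.13). Call $j$ *correct* if $V(0)\in I_{j,l}$ for all $l$. A correct index is always alive. If $j$ is not correct, some $I_{j,l}$ has positive distance from $V(0)$, while both endpoints of $I_{j,k}$ tend to $V(0)$. Such an index is therefore not alive for large $k$.

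By (2.13) there is a correct index $j_0$ with $\theta_{j_0}=\theta'$. For large $k$ all alive indices $j\le j_0$ are correct, so their intervals have the common point $V(0)$. The reported value then lies in $I_{j_0,k}$, and its error is at most $2\kappa_{j_0}\psi_{2^k}(\theta')$.

**For part (iii)**

Choose $r$ so that all coordinates in $\Theta$ are at most $r+1$. Let $\delta$ run through $2^{-l}\max_\Theta\psi_N$, $l=0,1,\dots$, as long as the compact set $\Theta_\delta=\{\theta\in\Theta:\psi_N(\theta)\le\delta\}$ is nonempty. As $\psi_N\ge N^{-1/2}$, there are at most $k$ such values for large $k$.

Let $\theta_\delta$ be the coordinatewise minimum of $\Theta_\delta$. We claim that $\psi_N(\theta_\delta)\le\delta$. For a chain, $\theta_\delta\in\Theta_\delta$. If there are no rough points, then $\max u\le2+\max v$ on $\Theta_\delta$, so $\theta_\delta$ is not rough. Its rate then depends only on its value of $\gamma$, which is attained in $\Theta_\delta$. This proves the claim.

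Form the closed intervals with centres $T_N(\theta_\delta,\delta)$ and radii $C_1\delta$, in order of decreasing $\delta$. Report the midpoint of the intersection of the longest initial part having a common point.

By compactness, all the numbers $\delta^2+\delta^v$ involved are bounded by one negative power of $N$ for large $k$. The bounds (2.9) are therefore summable over $\delta$ and $k$. If $P\in\mathcal P(\theta,L)$ with $\theta\in\Theta$, then a.s., for all large $k$, every interval with $\delta\ge\psi_N(\theta)$ contains $V(0)$. The last of these has $\delta<2\psi_N(\theta)$, so the error is at most $4C_1\psi_N(\theta)$. ∎

**Proof of Theorem 3.** By the Cantor–Bendixson theorem, $\Theta$ contains a nonempty compact set without isolated points. We replace $\Theta$ by this set. Put $R(\theta)=2/(2+u+v)$, so that $\psi_n(\theta)\le\lambda_nn^{-R(\theta)}$ on $\Theta$.

**One stage.** Let $(f,V)$ with $V\ge1$, a nonempty relatively open set $O\subset\Theta$, and $\eta\in(0,1)$ be given. We shall find an arbitrarily large $n$, a nonempty relatively open set $O'$ whose closure lies in $O$, smooth functions $F$ and $W\ge0$, and $e>0$, such that

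$$\|F\|_\beta+\|W\|_\gamma\le\eta\quad\text{and}\quad\ell_n\psi_n(\theta)\le\eta e\qquad\text{for all }\theta\in O', \tag{2.14}$$

$$P_{f+F,V+W}\big(|\hat\sigma_n^2-V(0)-W(0)|\le2e\big)\le\eta. \tag{2.15}$$

Choose $K>2/\eta$ distinct points $\theta_1,\dots,\theta_K$ in $O$. Since $\Theta$ is an antichain, we can order them so that $v_1<\dots<v_K$ and $u_1>\dots>u_K$. For $2\le l\le K$, the sum $u_{l-1}+v_l$ exceeds both $u_{l-1}+v_{l-1}$ and $u_l+v_l$. Hence there are $u_l'\in(u_l,u_{l-1})$, $v_l'\in(v_{l-1},v_l)$ and $t_l$ with

$$\frac2{2+u_l'+v_l'}<t_l<\min\{R(\theta_{l-1}),R(\theta_l)\}. \tag{2.16}$$

Define $W_l$ and independent random fields $F_l$ by (2.1), with

$$\delta_l=n^{-t_l},\qquad b_l^d=\delta_l^{v_l'},\qquad h_l^d=\delta_l^{u_l'}.$$

As $\theta_l$ is rough, $u_l'>2+v_l'$. Together with (2.16) this gives $h_l\le b_l$, $nh_l^d\to0$ and $n^2h_l^db_l^d\delta_l^2\to0$.

For $1\le i\le K$ put

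$$F^{[i]}=\sum_{i<l\le K}F_l,\qquad W^{[i]}=\sum_{2\le l\le i}W_l,\qquad\bar P_i=E_\xi P^n_{f+F^{[i]},\,V+W^{[i]}}.$$

Passing from $\bar P_{i-1}$ to $\bar P_i$ replaces the field $F_i$ by the bump $W_i$. Apply Lemma 1(a) conditionally on the other fields. Since $K$ is fixed,

$$\max_i\,\sup_A|\bar P_i(A)-\bar P_1(A)|\to0. \tag{2.17}$$

Let $e_i=\frac15\min(\delta_i,\delta_{i+1})$, omitting the undefined terms $\delta_1$ and $\delta_{K+1}$. Since $W^{[i]}(0)-W^{[i-1]}(0)=\delta_i$, the events

$$A_i=\{|\hat\sigma_n^2-V(0)-W^{[i]}(0)|\le2e_i\}$$

are disjoint. For one of them $\bar P_1(A_i)\le1/K$. By (2.17), $\bar P_i(A_i)\le\eta$ if $n$ is large. Fixing suitable coefficients gives (2.15) with $(F,W,e)=(F^{[i]},W^{[i]},e_i)$.

The index $i$ may depend on $n$, so we verify (2.14) for every $i$. By (2.2),

$$\|W_l\|_\gamma\le C\delta_l^{1-v_l'/v},\qquad\|F_l\|_\beta\le C\delta_l^{(1-u_l'/u)/2}.$$

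We have $v_l'<v_i$ for $l\le i$, and $u_l'<u_i$ for $l>i$. By (2.16), $t_i$ and $t_{i+1}$, when defined, are smaller than $R(\theta_i)$. These strict inequalities persist near $\theta_i$. Thus there are $\kappa>0$ and relatively open neighbourhoods $O^{[i]}$ of $\theta_i$, independent of $n$ and with closures in $O$, such that uniformly on $O^{[i]}$

$$\|F^{[i]}\|_\beta+\|W^{[i]}\|_\gamma\to0,\qquad\psi_n(\theta)\le n^{-\kappa}e_i\quad\text{for large }n.$$

By assumption there are arbitrarily large $n$ with $\ell_n\le\eta n^\kappa$. For such $n$ we obtain (2.14) with $O'=O^{[i]}$.

**Iteration.** Start from $(0,2)$ and $O_0=\Theta$. At stage $j$ take $\eta\le2^{-j}$, as small as Lemma 2 requires. We obtain a set $O_j$, a sample size $n_j\ge j$, and (2.4) with $S_j=\{n_j\}$.

By compactness the sets $O_j$ have a common point $\theta$. By (2.14), the norms of the increments at this $\theta$ have sum at most $1$. So the limit law belongs to $\mathcal G(\theta)$. Lemma 2 and (2.14) show that a.s.

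$$|\hat\sigma^2_{n_j}-V(0)|>2^j\,\ell_{n_j}\psi_{n_j}(\theta)\qquad\text{for all large }j.\qquad∎$$

**Proof of the Corollary.** Necessity is Theorem 3. For sufficiency apply Theorem 2(ii) to the rational points of $\Theta^*$. Given $\theta$ and $\eta>0$, choose a rational $\theta'$ slightly below $\theta$ in both coordinates, so that $\psi_n(\theta')=\mathcal O(n^\eta\psi_n(\theta))$. Since $\mathcal P(\theta)\subset\mathcal P(\theta')$, the error is a.s. $\mathcal O(n^\eta\psi_n(\theta))$. This holds for every $\eta>0$. ∎
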